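# How long can the feasibility pump run? Range-free and doubly exponential bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasibility pump for convex mixed integer nonlinear programming alternates between a projection onto the continuous relaxation and a nearest-point problem over an outer approximation. Its known termination proofs bound the number of iterations only by the number of integer points in a bounded domain.

We prove a bound that does not involve the domain. Suppose that there are $n$ integer variables and that, in these variables, every point of the relaxation is within distance $\rho\ge1$ of a feasible point. Suppose also that both subproblems are solved to a fixed relative accuracy, certified for the projection by a valid cut. Then the pump reaches integrality tolerance $\varepsilon$ within $(2\rho\log_2(2/\varepsilon))^{2^{O(n\log n)}}$ iterations. For polynomial constraints, with the degree and the numbers of variables and constraints fixed, it finds an exactly feasible point after a number of iterations polynomial in $\rho$ and independent of the coefficients.

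The doubly exponential growth is real. With one nonlinear constraint, $\rho=1$ and $\varepsilon=n^{-10}$, the exact pump can take $2^{2^{\Omega(n)}}$ iterations. Without a bound on $\rho$, it can take exponentially many iterations in the input length with three integer variables and two convex quadratic constraints.

*Keywords:* Mixed integer nonlinear programming; Feasibility pump; Inexactness; Iteration complexity; Lattice walks

## 1. Introduction

We consider the problem

$$
\text{(MINLP)}\quad\begin{cases}\min & F(x,y)\\ \text{s.t.} & G_j(x,y)\le 0,\quad j=1,\dots,m,\\ & x\in X\cap\mathbb Z^n,\ y\in Y,\end{cases}
$$

where the $G_j$ are convex and continuously differentiable, $Y$ is a polytope, and $X$ is a polyhedron that need not be bounded.

The feasibility pump (FP) is a standard heuristic for finding a feasible point. It was introduced for linear problems by Fischetti et al. [7]. Bonami et al. [3] gave the version studied here, which alternates between a nonlinear programming (NLP) projection and a mixed integer linear master problem. They proved that it does not cycle. Following Li and Vicente [14], Li and Liu [13] allowed inexact NLP solutions. They perturbed the cuts by the KKT residuals and excluded cycling under a condition on every pair of iterations. The perturbed cuts need not be valid, and two feasible problems were declared infeasible in their experiments.

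More recently, Tamm and Kronqvist [16] restored finite termination of outer approximation by fallback cuts, without an iteration bound. Kerger et al. [12] transferred guarantees from exact to inexact first-order oracles. Pumps based on rounding were analysed in [6,8].

For the pump of [3,13], the absence of cycles gives the bound $|X\cap\mathbb Z^n|$. We know of no better general bound, even for exact subproblems. Outer approximation can need $2^n$ iterations on binary problems [10], but this does not explain the role of the range of general integer variables. Other algorithms have bounds logarithmic in the range [1]. They query central points, whereas the pump stays near its last iterate.

Let

$$
S=\{(x,y)\in X\times Y: G(x,y)\le0\},\qquad C=\{x:(x,y)\in S\text{ for some }y\}.
$$

The set $C$ is closed and convex, and we assume that it is nonempty. Write $d(z)$ for the Euclidean distance from $z$ to $C$. In the spirit of [5], we call $\rho\ge1$ a *proximity bound* if every $x\in C$ has a point $z\in C\cap\mathbb Z^n$ with $\|x-z\|_\infty\le\rho$.

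This parameter need not grow with the size of $C$. If $C$ is closed under increasing coordinates, one can take $\rho=1$. If $C$ has diameter $D$ in the maximum norm and contains an axis-parallel cube of side $L\ge1$, one can take $\rho=D/L$: shrink the cube towards $x$ until its side is one.

We show that $n$, $\rho$ and the tolerances alone bound the length of a run, and that the worst case is doubly exponential in $n$. The iterates form a lattice walk with bounded steps, and the cuts force iterates at similar distances from $C$ to be nearly in convex position. Such a walk must end, but it can be very long.

Sect. 2 proves the upper bound for a positive tolerance. Sect. 3 gives the lower bounds. Sect. 4 removes the tolerance for polynomial constraints, and Sect. 5 concludes.

## 2. Inexact feasibility pump when the tolerance is positive

At an integer point $z^k$, the NLP subproblem is

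$$
\min\{\|x-z^k\|_2:(x,y)\in S\}.
$$

As in [13], the solver returns a point $(x^k,y^k)\in S$ that need not be optimal. Put $\Delta_k=\|z^k-x^k\|_2$. Fix an integrality tolerance $\varepsilon\in[0,1]$ and an accuracy factor $\kappa\ge1$.

**Assumption 2.1.** Whenever $\Delta_k>\varepsilon$, the solver provides an affine function $\ell_k$ with

$$
\|\nabla\ell_k\|_2\le1,\qquad \ell_k\le0\ \text{on }C,\qquad \ell_k(z^k)\ge\Delta_k/\kappa. \tag{1}
$$

This can be checked from the residuals of a single iteration. Include the inequalities defining $X$ and $Y$ among the $G_j$. For multipliers $\mu\ge0$, the residuals of [13] are

$$
u=\frac{x^k-z^k}{\Delta_k}+\sum_j\mu_j\nabla_xG_j,\qquad v=\sum_j\mu_j\nabla_yG_j,\qquad w_j=\mu_jG_j,
$$

evaluated at $(x^k,y^k)$. If the solver returns negative multipliers, set them to zero first. Let $D_Y$ be the Euclidean diameter of $Y$.

**Lemma 2.1.** *Suppose that*

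$$
\|u\|_2+\frac{D_Y\|v\|_2+\|w\|_1}{\Delta_k}\le\sigma<1. \tag{2}
$$

*Then (1) holds with $\kappa=(1+\sigma)/(1-\sigma)$, for an inequality $\ell_k(x)\le0$ implied by the unperturbed linearizations of the constraints at $(x^k,y^k)$.*

**Proof.** Put $e=(z^k-x^k)/\Delta_k$. Adding the linearizations with weights $\mu_j$ gives

$$
\sum_jw_j+(e+u)^\top(x-x^k)+v^\top(y-y^k)\le0.
$$

Hence they imply $\ell_k(x)\le0$, where

$$
\ell_k(x)=\frac{(e+u)^\top(x-x^k)-D_Y\|v\|_2-\|w\|_1}{1+\sigma}.
$$

The linearizations are valid on $S$, and $\|e+u\|_2\le1+\sigma$. Finally, (2) gives $\ell_k(z^k)\ge\Delta_k(1-\sigma)/(1+\sigma)$. □

**Algorithm 2.1** *(Inexact feasibility pump).*

**Initialization.** Choose $z^0\in X\cap\mathbb Z^n$ and set $k=0$. The master problem starts with the constraints $x\in X\cap\mathbb Z^n$, $y\in Y$.

**REPEAT**

1. Solve the NLP subproblem inexactly, subject to Assumption 2.1. If $\Delta_k\le\varepsilon$, stop and return $(x^k,y^k)$.
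2. Add to the master problem any linear inequalities that are valid on $S$ and imply $\ell_k(x)\le0$.
3. Minimize $\|x-x^k\|_1$ in the master problem to within a factor $\kappa$. Call the integer part of the solution $z^{k+1}$, and increase $k$ by one.

Throughout, put

$$
s=\lceil2\kappa^2n\rho\rceil,\qquad q=n+\lceil4\kappa\rceil-2,\qquad E=(n+2)^q.
$$

The algorithm does not need to know $\rho$.

**Theorem 2.1.** *Let $\rho$ be a proximity bound, let $0<\varepsilon\le1$, and put*

$$
B=\big(2s\lceil\log_2(s/\varepsilon)\rceil\big)^E.
$$

*Every run of Algorithm 2.1 stops within $B$ iterations. Its output $(x^K,y^K)$ satisfies $\|x^K-x^0\|_\infty\le B$.*

The proof uses two lemmas. The first adapts the pigeonhole proof of Hilbert's cube lemma [11] to lattice walks. Other patterns in walks with bounded steps were studied in [9].

Suppose that the indices of a sequence $z^1,\dots,z^N$ are coloured. A *$j$-cube* consists of vectors $g_1,\dots,g_j$ and indices $k(I)$ of one colour, for $I\subseteq\{1,\dots,j\}$, such that

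$$
z^{k(I)}=z^{k(\emptyset)}+\sum_{i\in I}g_i,\qquad k(I)<k(I\cup\{i\})\quad(i\notin I).
$$

**Lemma 2.2.** *Let $z^1,\dots,z^N\in\mathbb Z^n$ satisfy $\|z^{k+1}-z^k\|_\infty\le s$. If a colouring with $\Lambda$ colours has no $q$-cube, then $2s(N+1)\le(2s\Lambda)^E$.*

**Proof.** Define

$$
L_0=1,\qquad T_j=\Lambda\prod_{i=1}^j(2sL_i)^n,\qquad L_{j+1}=2T_jL_j.
$$

We claim that any $L_j$ consecutive indices contain a $j$-cube with $\|g_i\|_\infty<sL_i$ for all $i\le j$. This is clear for $j=0$.

Split $L_{j+1}$ consecutive indices into $2T_j$ blocks of length $L_j$, and choose such a $j$-cube in each block. There are at most $T_j$ possibilities for its colour and its vectors $g_1,\dots,g_j$. Two of the cubes therefore agree in these data. The later one is a translate of the earlier one by a vector $g_{j+1}$ with $\|g_{j+1}\|_\infty<sL_{j+1}$. Together they form a $(j+1)$-cube, which proves the claim.

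It follows that $N+1\le L_q$. Put $A=2s\Lambda$. The identities

$$
2sL_{j+1}=(2T_j)(2sL_j),\qquad 2T_{j+1}=(2T_j)(2sL_{j+1})^n
$$

give, by induction, $2sL_j\le A^{(n+2)^j}$ and $2T_j\le A^{(n+1)(n+2)^j}$. Take $j=q$. □

**Lemma 2.3.** *Let $\rho$ be a proximity bound, and suppose that Algorithm 2.1 does not stop at iterations $0,\dots,N$. Then*

$$
\varepsilon/\kappa<d(z^k)\le\kappa n\rho,\qquad \|z^{k+1}-z^k\|_\infty\le s\qquad(1\le k\le N). \tag{3}
$$

*Suppose further that $1,\dots,N$ are coloured with $\Lambda$ colours so that $d(z^k)<2d(z^l)$ whenever $k$ and $l$ have the same colour. Then $2s(N+1)\le(2s\Lambda)^E$.*

**Proof.** Every point of $C\cap\mathbb Z^n$ remains available to the master problem, so

$$
\|z^{k+1}-x^k\|_1\le\kappa n\rho\qquad(0\le k\le N). \tag{4}
$$

By (1), $\ell_k\le d$ everywhere. Hence, for $1\le k\le N$,

$$
\varepsilon<\Delta_k\le\kappa\, d(z^k)\le\kappa\|z^k-x^{k-1}\|_2\le\kappa^2n\rho. \tag{5}
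$$

Inequalities (4) and (5) give (3). By Lemma 2.2, it remains to exclude a $q$-cube.

Suppose that one exists, and choose a vertex $c$ of the polytope

$$
\Big\{c\in[-1,1]^q:\ \sum_ic_ig_i=0\Big\}.
$$

There are only $n$ equations, so at least $q-n$ coordinates of $c$ equal $\pm1$. Replacing $c$ by $-c$ if necessary, we have

$$
\sum_{c_i>0}c_i\ge\frac{q-n}{2}\ge2\kappa-1.
$$

Let $I=\{i:c_i<0\}$ and $k=k(I)$. By (1), the number $h=\ell_k(z^k)$ satisfies $h\ge d(z^k)/\kappa>0$. For $i\notin I$, the point $z^k+g_i$ is a later iterate, so it satisfies $\ell_k\le0$. Thus $\nabla\ell_k^\top g_i\le-h$.

Now consider

$$
\zeta=z^k+\sum_{i\in I}c_ig_i=z^k-\sum_{i\notin I}c_ig_i.
$$

The second expression gives

$$
\ell_k(\zeta)\ge h+(2\kappa-1)h\ge2d(z^k).
$$

The first expression equals $z^{k(\emptyset)}+\sum_{i\in I}(1+c_i)g_i$, so $\zeta$ lies in the convex hull of the cube. All indices of the cube have the colour of $k$. Therefore $\ell_k\le d<2d(z^k)$ at all its points, and $\ell_k(\zeta)<2d(z^k)$. This is a contradiction. □

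**Proof of Theorem 2.1.** Give each nonterminal iteration $k\ge1$ the colour $\lceil\log_2(\kappa d(z^k)/\varepsilon)\rceil$. By (3), at most $\lceil\log_2(s/\varepsilon)\rceil$ colours occur. Lemma 2.3 shows that the run stops at an index $K$ with $2sK\le B$. In particular, $K+1\le B$.

By (4), (5) and $\Delta_K\le1$, we have $\|x^{k+1}-x^k\|_\infty\le s$ for every $k<K$. Summation gives the last assertion. □

The bound is independent of $X$, of the number of constraints and of the number of continuous variables. The last assertion also bears on the question of solution quality raised in [13]. If $F$ depends only on $x$ and is $L$-Lipschitz in the maximum norm, the pump loses at most $LB$ relative to its first NLP solution, however large the domain is.

## 3. Worst-case examples

The lower bounds hold for the *exact pump*. It solves both subproblems exactly and adds the linearizations of all constraints at the projection.

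Our instances have bounded $X$ and no continuous variables, and they satisfy Slater's condition. By Lemma 2.1 with $\sigma=0$, the linearizations imply the projection cut $(z^k-x^k)^\top(x-x^k)\le0$. Thus $z^k$ is cut off, and the basic and enhanced pumps of [3] coincide. Every master problem that we use has a unique solution.

**Theorem 3.1.** *Let $r\ge2$ be an integer, $n=4r+2$ and $\rho\ge160r^2$. There is an instance with proximity bound $\rho$, and a starting point, for which the exact pump with $\varepsilon\le1/20$ takes at least*

$$
\big\lfloor\rho/(80r^2)\big\rfloor^{\,2^{r-1}-1}
$$

*iterations.*

**Theorem 3.2.** *For every sufficiently large $n$, there is an instance with one nonlinear constraint and proximity bound $1$, and a starting point, for which the exact pump with $\varepsilon\le n^{-10}$ takes at least $2^{2^{n/17}}$ iterations.*

We say that points $p_0,\dots,p_N$ have *margin* $\delta$ if there are Euclidean unit vectors $\nu_k$ with

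$$
\nu_k^\top(p_k-p_l)\ge\delta\qquad(l\ne k).
$$

Both proofs start from a long walk with a positive margin. We obtain it by rounding a relative of Carathéodory's trigonometric moment curve [4] whose frequencies are widely separated.

**Lemma 3.1.** *Let $r,\beta\ge2$ be integers, $N=\beta^{2^{r-1}-1}$ and $h=20\beta r^2$. There are coordinatewise ordered points $0=p_0\le p_1\le\dots\le p_N$ in $\mathbb Z^{4r}$ with margin $1$ and $\|p_{k+1}-p_k\|_1\le h$.*

**Proof.** Put $R_1=1$ and $R_{j+1}=\beta R_j^2$, so that $R_r=N$. Let $a_k,\gamma_k\in\mathbb R^{2r}$ have the $j$th blocks

$$
\big(\cos(k/R_j),\ \sin(k/R_j)\big)\quad\text{and}\quad 9\beta rR_j\big(\cos(k/R_j),\ \sin(k/R_j)\big),
$$

respectively. For distinct $k,l\in\{0,\dots,N\}$, let $j$ be the least index with $|k-l|\le R_j$. Then $(k-l)^2/R_j\ge1/\beta$.

Every block contributes a nonnegative amount to $a_k^\top(\gamma_k-\gamma_l)$. Since $1-\cos\theta\ge\theta^2/3$ for $|\theta|\le1$, block $j$ alone gives

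$$
a_k^\top(\gamma_k-\gamma_l)\ge9\beta r\,\frac{(k-l)^2}{3R_j}\ge3r.
$$

Round $\gamma_k$ to a nearest integer vector $\hat\gamma_k$. As $\|a_k\|_1\le2r$,

$$
a_k^\top(\hat\gamma_k-\hat\gamma_l)\ge r,\qquad \|\hat\gamma_{k+1}-\hat\gamma_k\|_1\le2r(9\beta r+1)\le h.
$$

Let $p_k=(p_k^+,p_k^-)$ accumulate the positive and negative parts of the first $k$ steps of $\hat\gamma$. This walk is nondecreasing, has the same step lengths, and satisfies $p_k^+-p_k^-=\hat\gamma_k-\hat\gamma_0$. The vectors $\nu_k=(a_k,-a_k)/\sqrt{2r}$ give margin $\sqrt{r/2}\ge1$. □

The next lemma provides a constraint whose cuts remove the points of a walk only one at a time.

**Lemma 3.2.** *Let $p_0,\dots,p_N$ have margin $\delta$, and let $0<\eta_k\le\delta/4$. Let $f(\xi)$ be the squared Euclidean distance from $\xi$ to*

$$
Q=\{\xi:\nu_k^\top(\xi-p_k)\le-\eta_k\text{ for all }k\}.
$$

*Then $f$ is convex and continuously differentiable, and the projection of $p_k$ onto $Q$ is $p_k-\eta_k\nu_k$. If $\|\xi-p_k\|_2<\delta/2$, the linearization of $f$ at $\xi$ is nonpositive at every $p_l$ with $l\ne k$.*

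**Proof.** Let $\|\xi-p_k\|_2<\delta/2$. By nonexpansiveness, the projection of $\xi$ onto the $k$th halfspace is within $3\delta/4$ of $p_k$. The margin condition shows that it satisfies all the other inequalities. Thus $Q$ is nonempty and this point is the projection onto $Q$. Convexity and continuous differentiability of a squared distance to a convex set are standard.

On this ball, $f(\xi)=\alpha^2$ with $\alpha=\max\{0,\nu_k^\top(\xi-p_k)+\eta_k\}$. The value of the linearization at $p_l$ is

$$
2\alpha\big(\nu_k^\top(p_l-p_k)+\eta_k\big)-\alpha^2\le0.\qquad\square
$$

We also use two simple facts. Let $K\subset\mathbb R^P$ be the convex hull of the walk, let $K^+=K+[-1,1]^P$, and suppose that $\delta\le1$.

- On $K^+$ we have $f\le(\sqrt P+1/4)^2<4P$.
- Every point of $K^+$ lies in a cube of side two contained in $K^+$. It is therefore within distance one, in the maximum norm, of an integer point of $K^+$.

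**Proof of Theorem 3.1.** Apply Lemma 3.1 with $\beta=\lfloor\rho/(80r^2)\rfloor$. Put $P=4r$ and $M=4h$, so that $80P\le M\le\rho$. Define $f$ by Lemma 3.2 with $\delta=1$ and

$$
1/4\ge\eta_0>\eta_1>\dots>\eta_N\ge1/8.
$$

The integer variables are $(\xi,t,t')$. Set

$$
X=\{(\xi,t,t'):\xi\in K^+,\ 0\le t\le1,\ t'=Mt\},\qquad G_0=f(\xi)-4Pt.
$$

First project $(p_k,0,0)$ onto $\{G_0\le0,\ t'=Mt\}$. Write $t=\alpha^2/(4P)$ with $\alpha\ge0$. It suffices to consider $\alpha\le\eta_k$, and then the best $\xi$ is $p_k-(\eta_k-\alpha)\nu_k$. The squared distance is

$$
(\eta_k-\alpha)^2+\lambda\alpha^4,\qquad \lambda=\frac{1+M^2}{16P^2}\ge400.
$$

Its minimizer $\alpha_k$ solves $\alpha+2\lambda\alpha^3=\eta_k$. Hence the heights $t_k=\alpha_k^2/(4P)$ satisfy

$$
1/4>t_0>t_1>\dots>t_N>0,
$$

and the projection lies in $X$. The distance is at least $1/16$: use the first term if $\alpha_k\le1/16$, and the second otherwise.

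The height $t_k$ identifies $k$, and we use it to steer the master problem. For $i=1,\dots,P$, choose a continuous, nonincreasing, piecewise linear function $b_i$ with

$$
b_i(t_k)=(p_{k+1})_i\qquad(0\le k<N)
$$

that is constant on each side of $[t_{N-1},t_0]$. Define

$$
\phi_i(t)=-A-\int_0^t\frac{b_i'(\tau)}{\tau}\,d\tau,\qquad \psi_i(t)=b_i(t)+t\phi_i(t).
$$

Then $\psi_i'=\phi_i$ is continuous and nondecreasing, so $\psi_i$ is convex and continuously differentiable. Choose $A$ so large that every $\psi_i$ is less than $-1$ on $[t_{N-1},1]$, and add the constraints

$$
G_i=\psi_i(t)-\xi_i\le0.
$$

Since $\xi_i\ge-1$ on $X$, these constraints do not change the projections for $k<N$. The whole layer $t=1$ of $X$ is strictly feasible, so $M$, and hence $\rho$, is a proximity bound. On the layer $t=0$, the linearization of $G_i$ at height $t_k$ reads $\xi_i\ge(p_{k+1})_i$.

Start at $(p_0,0,0)$, and suppose that the pump has visited $(p_j,0,0)$ for $j\le k<N$. All master points with $t=0$ satisfy $\xi\ge p_{k+1}$. The point $(p_{k+1},0,0)$ is one of them, by monotonicity and Lemma 3.2. The $\xi$-part of the projection differs from $p_k$ by at most $1/4$ in each coordinate. Thus $(p_{k+1},0,0)$ is the unique nearest master point in this layer.

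Its distance from the projection is at most $h+P/4+(1+M)t_k$. The layer $t=1$ is at distance at least $(1+M)(1-t_k)$, which is larger because $(1+M)(1-2t_k)>2h$. The pump therefore visits all the points $(p_k,0,0)$. □

That construction uses the linearizations of inactive constraints. The next one does not.

**Proof of Theorem 3.2.** Apply Lemma 3.1 with $\beta=2$, so that $h=40r^2$. Put $b=1+\lceil\log_2h\rceil$ and $H=2^{b-1}\ge h$.

*Step 1: a walk with unit steps.* Let $c_0,\dots,c_{2H-1}$ be a cyclic Gray code, that is, a cyclic ordering of $\{0,1\}^b$ in which neighbours differ in one bit. A state is a triple $(\xi,\xi',c)\in\mathbb Z^{8r+b}$, initially $(0,0,c_0)$.

Round $k$, for $0\le k<N$, has stages $i=0,\dots,2H-1$. During stage $i$ the code is $c_i$, and we do the following.

- If $i<H$, move $\xi$ by one coordinate unit towards $p_{k+1}$, unless it is already there. The *resting block* is $\xi'=p_k$.
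- If $i\ge H$, move $\xi'$ in the same way. The resting block is $\xi=p_{k+1}$.

Advancing the code starts the next stage. Each stage contains one or two states, and consecutive states differ by a signed unit vector. During round $k$, both $\xi$ and $\xi'$ lie coordinatewise between $p_k$ and $p_{k+1}$.

Fix a state in stage $i$. Let $\pi$ be the linear map selecting its resting block, and let $p_j$ be the value of that block. If the stage contains another state, choose a signed coordinate vector $e$ such that $e^\top(\xi-\xi')$ is larger by one at the fixed state. Otherwise put $e=0$. Consider

$$
\varphi(\xi,\xi',c)=\nu_j^\top\pi(\xi,\xi',c)-(h+1)\|c-c_i\|_1+\frac{e^\top(\xi-\xi')}{4h},
$$

which is affine for $c\in[0,1]^b$.

At any state outside this stage of this round, the sum of the first two terms is smaller by at least one. If the code is the same, this follows from the margin of the $p_l$. If the code differs, the first term gains at most $h$ and the second loses at least $h+1$. The third term varies by at most $1/2$ over all states.

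Thus $\varphi$ is larger at the fixed state than at every other state by at least $1/(4h)$. Its gradient has norm at most $2h\sqrt b$. The states $u_0,u_1,\dots$ therefore have margin $1/(8h^2\sqrt b)$.

*Step 2: removing other unit neighbours.* In dimension $P=16r+2b$, put

$$
a_{2k}=(u_k,u_k),\qquad a_{2k+1}=(u_{k+1},u_k).
$$

Concatenating and normalizing the normals of the two halves shows that these points have margin $\delta=1/(8h^2\sqrt{2b})$. There are more than $N$ of them. Let $K$ be their convex hull.

An integer point of $K$ at $1$-norm distance one from $a_k$ agrees with $a_k$ in one half. That half is a vertex of the convex hull of the $u_i$. The point is therefore a convex combination of those $a_l$ that share this half with $a_k$. These are at most two consecutive points, at distance one from each other. Hence the point is $a_{k-1}$ or $a_{k+1}$.

*Step 3: the instance.* Apply Lemma 3.2 to the $a_k$, with all $\eta_k$ equal to $\eta=\delta/4$. With $\xi\in\mathbb R^P$, set

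$$
X=\{(\xi,t,t'):0\le t=t'\le1,\ \xi\in K+t[-1,1]^P\},\qquad G=f(\xi)-4Pt.
$$

The layer $t=1$ is strictly feasible, so $1$ is a proximity bound.

Put $z^k=(a_k,0,0)$ and let $x^k$ be its projection onto $C$. The point $(a_k,\tau,\tau)$ belongs to $C$ for $\tau=\eta^2/(4P)$. Consequently,

$$
\|x^k-z^k\|_2\le\sqrt2\,\tau<\delta/2,\qquad \|x^k-z^k\|_1<1/2. \tag{6}
$$

Also $d(z^k)>\varepsilon_0:=\eta^2/(20P)$. Indeed, a point of $C$ within $\varepsilon_0$ of $z^k$ would give $(\eta-\varepsilon_0)^2\le4P\varepsilon_0=\eta^2/5$, which is false.

Suppose that the pump has visited $z^0,\dots,z^k$. These points are cut off, while $z^{k+1}$ is not, by (6) and Lemma 3.2. By Step 2, every other integer point of $X$ is at $1$-norm distance at least two from $z^k$. By (6), $z^{k+1}$ is the unique master solution. The pump therefore follows the whole walk whenever $\varepsilon\le\varepsilon_0$.

Given $n$, take the largest $r$ with $16r+2b+2\le n$, and fix the unused variables at zero. Then $r=n/16-O(\log n)$ and $1/\varepsilon_0=O(n^9\log n)$. For large $n$, we have $\varepsilon_0\ge n^{-10}$ and $N=2^{2^{r-1}-1}\ge2^{2^{n/17}}$. □

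Throughout this run, the feasible point $(a_k,1,1)$ is only two unit moves from the current iterate.

The two preceding constructions do not claim short descriptions. The next example has one.

**Proposition 3.1.** *For an integer $N\ge3$, put $\lambda=12N^4$ and consider the constraints*

$$
\begin{gathered}
x_1-1+N(x_1^2-x_2)\le\lambda x_3,\qquad x_2-\tfrac12+\lambda^2(x_3^2-2x_3)\le0,\\
0\le x_1\le N,\qquad 2N^2x_3\le x_2\le2N^2,\qquad 0\le x_3\le1,\qquad x\in\mathbb Z^3.
\end{gathered}
$$

*This instance is feasible and has encoding length $O(\log N)$. Started at $(N,N^2,0)$ with $\varepsilon<1/(2\lambda)$, the exact pump takes at least $N$ iterations.*

**Proof.** The point $(0,2N^2,1)$ is feasible and satisfies both nonlinear constraints strictly.

Let $a_k=(k,k^2,0)$. For $2\le k\le N$, let $\hat x$ be the projection of $a_k$. The first constraint is violated by $k-1\ge1$ at $a_k$, and its gradient there has norm at most $2\lambda$. Thus $d(a_k)\ge1/(2\lambda)$.

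The point $(k,k^2,(k-1)/\lambda)$ belongs to $C$, so $\|\hat x-a_k\|_2\le(k-1)/\lambda\le\omega:=N/\lambda$. Together with the first constraint, this gives

$$
k-1-3N^2\omega\le\lambda\hat x_3\le k-1.
$$

On the layer $x_3=0$, the two linearizations are

$$
x_1-1+N(2\hat x_1x_1-\hat x_1^2-x_2)\le0,\qquad x_2\le(\lambda\hat x_3)^2+\tfrac12.
$$

Since $6N^3\omega=1/2$, the second is equivalent for integers to $x_2\le(k-1)^2$. The first then forces $x_1\le k-1$, because $2\hat x_1x_1-\hat x_1^2\ge k^2-\omega^2$ for $x_1\ge k$. Both hold at every $a_j$ with $1\le j<k$, since the left side of the first is at most $N-2-N(1-\omega)^2\le0$ there.

After the pump has visited $a_N,\dots,a_k$, the unique nearest master point in this layer is therefore $a_{k-1}$, at distance at most $2N+1$. The layer $x_3=1$ is at distance at least $N^2-\omega>2N+1$. So the pump visits $a_N,\dots,a_1$. □

## 4. Inexact feasibility pump when the tolerance is zero

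The tolerance cannot be removed from Theorem 2.1 in general. Consider

$$
X=\{(\xi,t,t'):\xi\ge0,\ 0\le t=t'\le1\},\qquad G=\tfrac18e^{-2\xi}-t,
$$

which has proximity bound $1$. For $k\ge0$, the projection $(\hat\xi,\hat t,\hat t)$ of $(k,0,0)$ is within $1$-norm distance $\sqrt6/8<1/2$ of that point. On the layer $t=0$ the cut is $\xi\ge\hat\xi+1/2$, so the next iterate is $(k+1,0,0)$. Since $\hat t\ge e^{-2k-1}/8$, the exact pump started at the origin takes $\Omega(\log(1/\varepsilon))$ iterations. For $\varepsilon=0$ it never stops.

Polynomial constraints exclude this behaviour. When $\varepsilon=0$, Assumption 2.1 requires the solver to return $x^k=z^k$ whenever $z^k\in C$. The other subproblems may still be solved inexactly.

**Theorem 4.1.** *Suppose that the $G_j$ are polynomials and that $\rho$ is a proximity bound. With $\varepsilon=0$, every run of Algorithm 2.1 returns a feasible point of (MINLP) within $c\rho^{2E}$ iterations. The constant $c$ depends only on $\kappa$, the degree, and the total numbers of variables and constraints, including linear constraints.*

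Call $\lfloor\log_2|a|\rfloor$ the *level* of a nonzero real number $a$. We show that $d$ has few levels on a box of integer points, however small its values are. The first step is a variant of Goemans's lemma on geometric sequences; see [15]. In this section, constants depend only on the parameters listed in Theorem 4.1.

**Lemma 4.1.** *Suppose that the $G_j$ are polynomials. For $\bar z\in\mathbb Z^n$ and $D\ge1$, the nonzero values of $d$ on $\{z\in\mathbb Z^n:\|z-\bar z\|_\infty\le D\}$ have $O(\log^2(2D))$ levels.*

**Proof.** First let $g$ be any real polynomial of degree at most $e$ in $n$ variables. Then $g(z)$ is a linear function of the vector $V(z)$ of monomials of degree at most $e$ in $z-\bar z$. This vector has $M=\binom{n+e}{n}$ integer entries, each of absolute value at most $D^e$.

Order the points of the box by nondecreasing $|g|$. Mark a point if its vector is outside the span of the preceding vectors. At most $M$ points are marked.

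Given $z$, let $z^*$ be the last marked point not after $z$. Then $V(z)$ is a linear combination of the marked vectors up to $z^*$. By Cramer's rule, the coefficients have absolute value at most $M!\,D^{eM}$. Hence

$$
|g(z^*)|\le|g(z)|\le M\cdot M!\,D^{eM}|g(z^*)|.
$$

For fixed $n$ and $e$, the nonzero values of $g$ on the box thus have $O(\log(2D))$ levels.

Next we use the Tarski–Seidenberg theorem: every first-order formula over the reals is equivalent to a Boolean combination of sign conditions on finitely many polynomials in its free variables [2]. Apply it to the formula $t=d(x)$, treating the coefficients of the constraints as additional free variables. After substituting these coefficients, the graph of $d$ is described by sign conditions on polynomials

$$
P_j(x,t)=\sum_{i=0}^{e}g_{ji}(x)t^i,
$$

whose number and total degrees are bounded by constants.

For each $x$, the number $d(x)$ is a root of some $P_j(x,\cdot)$ that is not identically zero. Otherwise all signs would be constant for $t$ near $d(x)$, and the graph would contain a vertical interval.

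Suppose that $t=d(z)>0$, and choose such a $P_j$. Let $i$ and $i'$ index its largest and second largest terms in absolute value at $(z,t)$. The terms sum to zero, so

$$
0<|g_{ji'}(z)|t^{i'}\le|g_{ji}(z)|t^i\le e\,|g_{ji'}(z)|t^{i'}.
$$

Thus $j,i,i'$ and the levels of the two coefficients determine $\log_2t$ up to an additive constant. Each coefficient has $O(\log(2D))$ levels, which proves the lemma. □

**Proof of Theorem 4.1.** Suppose that the pump does not stop at iterations $0,\dots,N$, where $N\ge1$. By (3), the points $z^1,\dots,z^N$ have positive distance from $C$ and lie within $sN$ of $z^1$ in the maximum norm. Colour them by the level of $d$. Lemmas 2.3 and 4.1 give

$$
sN\le\big(c_1s\log^2(2sN)\big)^E\le c_2s^E(sN)^{1/2}.
$$

Therefore $N\le c_2^2s^{2E}=O(\rho^{2E})$. At termination, $x^k=z^k$ is integer and $(x^k,y^k)\in S$. □

## 5. Conclusions and final remarks

A proximity bound can replace boundedness of the integer variables in the analysis of the feasibility pump. For fixed $n$ and $\kappa$, the number of iterations is polynomial in $\rho$ and $\log(1/\varepsilon)$. The subproblems need only a constant relative accuracy, and test (2) certifies it for the projection without altering the cuts.

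For $\rho=1$ and $\varepsilon=n^{-10}$, the worst-case number of iterations of the exact pump lies between

$$
2^{2^{\Omega(n)}}\quad\text{and}\quad 2^{2^{O(n\log n)}}.
$$

We have not closed the factor $\log n$ in the top exponent. Our upper bounds also say nothing about infeasible problems, which have no proximity bound.

The doubly exponential behaviour comes from moving the reference point of the master problem. If Step 3 always measured distance from $x^0$, the iterates $z^1,z^2,\dots$ would be distinct integer points within $\kappa n\rho$ of $x^0$, so there would be at most $(2\kappa n\rho+1)^n$ of them. Theorem 3.2 shows that no singly exponential bound of this kind holds for the pump as it is usually stated.

## References

[1] A. Basu, Complexity of optimizing over the integers, Math. Program. 200 (2023) 739–780.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

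[3] P. Bonami, G. Cornuéjols, A. Lodi, F. Margot, A feasibility pump for mixed integer nonlinear programs, Math. Program. 119 (2009) 331–352.

[4] C. Carathéodory, Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen, Rend. Circ. Mat. Palermo 32 (1911) 193–217.

[5] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Math. Program. 34 (1986) 251–264.

[6] S.S. Dey, A. Iroume, M. Molinaro, D. Salvagnin, Improving the randomization step in feasibility pump, arXiv:1609.08121, 2016.

[7] M. Fischetti, F. Glover, A. Lodi, The feasibility pump, Math. Program. 104 (2005) 91–104.

[8] B. Geißler, A. Morsi, L. Schewe, M. Schmidt, Penalty alternating direction methods for mixed-integer optimization: a new view on feasibility pumps, arXiv:1707.09891, 2017.

[9] J.L. Gerver, L.T. Ramsey, On certain sequences of lattice points, Pac. J. Math. 85 (1979) 357–363.

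[10] H. Hijazi, P. Bonami, A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, INFORMS J. Comput. 26 (2014) 31–44.

[11] D. Hilbert, Ueber die Irreducibilität ganzer rationaler Functionen mit ganzzahligen Coefficienten, J. Reine Angew. Math. 110 (1892) 104–129.

[12] P. Kerger, M. Molinaro, H. Jiang, A. Basu, A universal transfer theorem for convex optimization algorithms using inexact first-order oracles, in: Proc. 41st ICML, PMLR 235, 2024.

[13] M. Li, Q. Liu, Inexact feasibility pump for mixed integer nonlinear programming, Inf. Process. Lett. 118 (2017) 110–116.

[14] M. Li, L.N. Vicente, Inexact solution of NLP subproblems in MINLP, J. Glob. Optim. 55 (2013) 877–899.

[15] T. Radzik, Fractional combinatorial optimization, in: Handbook of Combinatorial Optimization, vol. 1, Kluwer, 1998, pp. 429–478.

[16] E. Tamm, J. Kronqvist, Separation, constraint qualifications, and cycling in outer approximation, arXiv:2606.26897, 2026.
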